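# A Hybrid Extragradient Method with Telescoping Weights When No Common Solution Exists: Limits, Rearrangements, and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iterative method of Gu, Wang, and Cho and of Bnouhachem and Hamdi, which gives weight $\alpha_{i-1}-\alpha_i$ to the $i$th of countably many mappings, without assuming a common solution. The family is assumed pointwise bounded, and the limiting mapping is assumed to have a fixed point. If the displacement vectors of the family form a relatively compact set, which is automatic in finite dimensions, we obtain a necessary and sufficient condition for strong convergence. The limit is shifted by the mean displacement of the mappings not yet used, and it can change when the family is rearranged. For metric projections, with the equilibrium and variational inequality steps omitted, the method always finds the expected least-squares solution in finite dimensions. In an infinite-dimensional Hilbert space it does so for all such families if and only if $n\alpha_n\to0$.

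## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, $P_C$ is the metric projection, and $\operatorname{Fix}T$ is the fixed point set of $T$. Bnouhachem and Hamdi [1] treated three problems at once. The first is the system of variational inequalities [2], which asks for $x^*,y^*\in C$ with

$$\langle \mu_1B_1y^*+x^*-y^*,x-x^*\rangle\ge0,\qquad \langle \mu_2B_2x^*+y^*-x^*,x-y^*\rangle\ge0,\qquad\forall x\in C.\tag{1}$$

We write $S^*$ for the set of first components $x^*$. The second is the mixed equilibrium problem [3], which asks for $x\in C$ with

$$F(x,y)+\langle Dx,y-x\rangle\ge0,\qquad\forall y\in C.\tag{2}$$

Its solution set is $\mathrm{MEP}(F)$. The third is the hierarchical fixed point problem for a nonexpansive mapping $S$ and strict pseudocontractions $T_1,T_2,\dots$. It asks for $x\in\bigcap_i\operatorname{Fix}T_i$ with

$$\langle x-Sx,y-x\rangle\ge0,\qquad\forall y\in\textstyle\bigcap_i\operatorname{Fix}T_i.\tag{3}$$

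With a constant resolvent parameter, the method of [1] is

$$\begin{aligned}y_n&=P_C[\beta_nSx_n+(1-\beta_n)Gx_n],\\ x_{n+1}&=P_C\Big[\alpha_nf(x_n)+\sum_{i=1}^n(\alpha_{i-1}-\alpha_i)V_iy_n\Big].\end{aligned}\tag{4}$$

Here $f$ is a contraction, $V_i$ is a nonexpansive relaxation of $T_i$, and $G$ performs one step for (2) followed by one step for (1). The case $G=I$ is due to Gu et al. [4], who extended a scheme of Yao et al. [5] for one mapping. In [1] the set $\Omega_0=S^*\cap\mathrm{MEP}(F)\cap\bigcap_i\operatorname{Fix}T_i$ is assumed nonempty. When $\beta_n/\alpha_n\to\tau$, the limit is then described by

$$z\in\Omega_0,\qquad\langle(I-f)z+\tau(I-S)z,x-z\rangle\ge0,\quad\forall x\in\Omega_0.\tag{5}$$

Other schemes for countable families, such as those in [6, 7], are also analyzed at common fixed points.

Infinitely many unrelated problems need not have a common solution, and the user cannot test this in advance. We therefore ask: *what does (4) compute when $\Omega_0$ is empty?*

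For a finite inconsistent family the answer is known. Parallel methods find fixed points of the weighted mean of the mappings, which for projections are least-squares solutions [8, 9]. Dependence on the order is a familiar feature of cyclic methods [10], but not of parallel ones. So one expects (4) to solve (5) over

$$\Omega=\operatorname{Fix}(VG),\qquad V=\sum_{i=1}^\infty w_iV_i,\qquad w_i=\alpha_{i-1}-\alpha_i.$$

However, the mappings omitted at step $n$ have total weight exactly $\alpha_n$, which is also the weight of $f$. Errors that are summable or $o(\alpha_n)$ do not affect a viscosity iteration, but this error is in general of neither kind.

*Example 1.* Let $C=H=\mathbb R$, $G=S=I$, $f=0$, $\alpha_n=1/(n+1)$, and $x_1=0$. Put $R_+x=\min\{x+1,2\}$ and $R_-x=\max\{x-1,-2\}$. Take $V_1=R_-$ and $V_i=R_+$ for $i\ge2$. Then $V=(R_++R_-)/2$ and $\Omega=[-1,1]$, so the expected limit is $0$. In fact $x_{n+1}=(1-\alpha_n)x_n-\alpha_n$, and $x_n=-1+1/n$. Exchanging $R_+$ and $R_-$ leaves $V$ unchanged and gives the limit $+1$.

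In this paper we answer the question for pointwise bounded families with $\Omega\neq\emptyset$. The *displacement vectors* $d_i=V_iGp-p$ do not depend on $p\in\Omega$, and our results are as follows.

1. If $\{d_i\}$ is relatively compact, then $\{x_n\}$ follows an explicit recursion on $\Omega$ driven by the tail means $\alpha_n^{-1}\sum_{i>n}w_id_i$. This gives an exact convergence criterion and identifies the limit (Theorems 12 and 13).
2. Under the same assumption, we determine when the outcome depends on the order of the absolutely convergent series $\sum w_iV_i$. If $\sum iw_i<\infty$, we find all limits that rearrangement can produce (Theorem 14).
3. Let $G=I$ and let the $V_i$ be metric projections. In finite dimensions the expected limit is always reached (Corollary 18). In infinite dimensions it is reached for all such families exactly when $n\alpha_n\to0$ (Theorem 15). Thus every choice $\alpha_n=(n+1)^{-a}$ with $0<a\le1$ can fail, whereas $\alpha_n\sim1/(n\log n)$ cannot.

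Some of the tools have a history. Lemma 8 adapts the strict convexity argument of Bruck [11], and the estimate of $\|x_{n+1}-x_n\|$ is the one in [1]. Comparison with a slow projected recursion and averaging over windows come from stochastic approximation [12, 13]. The counterexample in Theorem 15 is in the spirit of Seidman's examples for truncated least squares [14]. To our knowledge, (4) has not previously been studied without a common solution.

## 2. Preliminaries

This section collects the facts used below.

*Definition 2.* A mapping $R$ is *averaged* if there is $\kappa>0$ such that, on its domain,

$$\|Rx-Ry\|^2\le\|x-y\|^2-\kappa\|(x-Rx)-(y-Ry)\|^2.\tag{6}$$

A mapping $B$ is *$\theta$-inverse strongly monotone* if $\langle Bx-By,x-y\rangle\ge\theta\|Bx-By\|^2$. A mapping $T$ is a *$k$-strict pseudocontraction*, where $0\le k<1$, if it satisfies (6) with $\kappa=-k$.

**Lemma 3** (see [2, 15, 16, 17]). *Let $F:C\times C\to\mathbb R$ satisfy $F(x,x)=0$, $F(x,y)+F(y,x)\le0$, and $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$. Let each $F(x,\cdot)$ be convex and lower semicontinuous. Let $D$ and $B_j$ be $\eta$- and $\theta_j$-inverse strongly monotone, and let $0<r<2\eta$ and $0<\mu_j<2\theta_j$. For $x\in H$, let $J_rx$ be the unique $u\in C$ with $F(u,y)+r^{-1}\langle y-u,u-x\rangle\ge0$ for all $y\in C$. Then*

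$$G=P_C(I-\mu_1B_1)P_C(I-\mu_2B_2)J_r(I-rD)$$

*is an averaged self-mapping of $C$, and $\operatorname{Fix}G=S^*\cap\mathrm{MEP}(F)$ whenever this intersection is nonempty. Also, if $T_i:C\to C$ is a $k_i$-strict pseudocontraction, then $V_i=k_iI+(1-k_i)T_i$ is nonexpansive and $\operatorname{Fix}V_i=\operatorname{Fix}T_i$.*

**Lemma 4** (see [16]). *If $W:C\to C$ is nonexpansive, then $\operatorname{Fix}W$ is closed and convex. If moreover $x_n\rightharpoonup x$ and $x_n-Wx_n\to0$, then $Wx=x$.*

**Lemma 5** (see [18]). *Let real sequences satisfy $a_{n+1}\le(1-\gamma_n)a_n+\gamma_nb_n+c_n$ for large $n$, where $\gamma_n\in(0,1]$, $\sum\gamma_n=\infty$, and $\sum|c_n|<\infty$. If $\limsup b_n\le b$, then $\limsup a_n\le b$.*

This is the usual lemma of Xu, applied to $\max\{a_n-b,0\}$.

**Lemma 6.** *Let $P$ be the projection onto a nonempty closed convex set, and let $\phi(x)=\frac12\|x-Px\|^2$. Put*

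$$\Delta=(x-Px)-(y-Py),\qquad\mathcal D(x,y)=\phi(x)-\phi(y)-\langle y-Py,x-y\rangle.$$

*Then*

$$\tfrac12\|\Delta\|^2\le\mathcal D(x,y)\le\tfrac12\|x-y\|^2,\qquad\|Px-Py\|^2\le\|x-y\|^2-2\mathcal D(x,y),\tag{7}$$

$$|\langle y-Py,x-y\rangle|\le(\|y-Py\|+\|x-y\|)\,\|\Delta\|.\tag{8}$$

*Proof.* The function $\phi$ is convex with nonexpansive gradient $I-P$, so the first two bounds are standard [16, Theorem 18.15]. For the third, expand $\|x-y-\Delta\|^2$ and use

$$\langle\Delta,x-y\rangle=\mathcal D(x,y)+\mathcal D(y,x)\ge\mathcal D(x,y)+\tfrac12\|\Delta\|^2.$$

The characterization of $P$ gives $\langle y-Py,Px-Py\rangle\le0\le\langle x-Px,Px-Py\rangle$. Hence $|\langle y-Py,Px-Py\rangle|\le\|\Delta\|\|x-y\|$. Since $x-y=(Px-Py)+\Delta$, we obtain (8). □

## 3. The Method and Some Properties

Let $G:C\to C$ be averaged, for instance the mapping of Lemma 3. Let $V_i:C\to C$ and $S:C\to H$ be nonexpansive, and let $f:C\to H$ be a $\rho$-contraction. Put $\gamma=1-\rho$.

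*Algorithm 7.* Choose $x_1\in C$ and generate $\{x_n\}$ and $\{y_n\}$ by (4) for $n\ge1$, under the following conditions:

(a) $1=\alpha_0>\alpha_1>\cdots$, $\alpha_n\to0$, and $\sum\alpha_n=\infty$;

(b) $\beta_n\in[0,1]$, $\beta_n/\alpha_n\to\tau\in[0,\infty)$, and $\sum|\beta_{n+1}-\beta_n|<\infty$;

(c) $\sup_i\|V_ix\|<\infty$ for one, and hence every, $x\in C$.

Condition (c) holds if $C$ is bounded or the $V_i$ have a common fixed point. It makes $V=\sum w_iV_i$ a nonexpansive self-mapping of $C$. Recall that $\Omega=\operatorname{Fix}(VG)$. The letter $M$ denotes constants, possibly different, that are independent of $n$ and of the auxiliary parameters in the proofs.

**Lemma 8.** *Let $\Omega\ne\emptyset$. The vectors $g=Gp-p$ and $d_i=V_iGp-p$ do not depend on $p\in\Omega$. The sequence $\{d_i\}$ is bounded, and $\sum w_id_i=0$.*

*Proof.* For $p,p'\in\Omega$ we have $\|p-p'\|\le\|Gp-Gp'\|$, so (6) gives $Gp-Gp'=p-p'$. The vectors $v_i=V_iGp-V_iGp'$ have weighted mean $p-p'$ and norms at most $\|p-p'\|$. Therefore

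$$\sum w_i\|v_i-(p-p')\|^2=\sum w_i\|v_i\|^2-\|p-p'\|^2\le0,$$

and $v_i=p-p'$ for all $i$. The remaining claims follow from (c) and $VGp=p$. □

When $\Omega\ne\emptyset$, we define the *tail means* and an operator on $\Omega$ by

$$e_n=\frac1{\alpha_n}\sum_{i>n}w_id_i,\qquad Ap=p-f(p)+\tau(p+g-Sp).\tag{9}$$

The operator $A$ is Lipschitz and $\gamma$-strongly monotone. So for each $e\in H$ there is a unique $z(e)\in\Omega$ such that

$$\langle Az(e)+e,x-z(e)\rangle\ge0,\qquad\forall x\in\Omega.\tag{10}$$

Since $\sum_{i\le n}w_id_i=-\alpha_ne_n$, for $p\in\Omega$ and $q=Gp$ we have

$$\alpha_nf(x_n)+\sum_{i\le n}w_iV_iy_n-p=\alpha_n(f(x_n)-p-e_n)+\sum_{i\le n}w_i(V_iy_n-V_iq).\tag{11}$$

**Lemma 9.** *The sequence $\{x_n\}$ is bounded if and only if $\Omega\ne\emptyset$. In that case*

$$\|x_{n+1}-VGx_n\|\le M\alpha_n,\qquad x_{n+1}-x_n\to0,\qquad Gx_n-x_n\to g,\tag{12}$$

*and every weak cluster point of $\{x_n\}$ lies in $\Omega$.*

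*Proof.* Let $p\in\Omega$ and $q=Gp$. Then $\|y_n-q\|\le\|x_n-p\|+\beta_n\|Sp-q\|$. By (11),

$$\|x_{n+1}-p\|\le(1-\gamma\alpha_n)\|x_n-p\|+M\alpha_n,$$

so $\{x_n\}$ is bounded.

Now suppose that $\{x_n\}$ is bounded. By (c), all the vectors $V_iy_n$ lie in one bounded set. We have $\|y_n-Gx_n\|\le M\alpha_n$ and $VGx_n\in C$, which gives the first bound in (12). Subtracting consecutive steps of (4) gives

$$\|x_{n+1}-x_n\|\le(1-\gamma\alpha_n)\|x_n-x_{n-1}\|+M(w_n+|\beta_n-\beta_{n-1}|).$$

By Lemma 5, $x_{n+1}-x_n\to0$, and hence $x_n-VGx_n\to0$. By Lemma 4, all weak cluster points lie in $\Omega$, which is therefore nonempty. Finally, for $p\in\Omega$, (6) gives

$$\kappa\|Gx_n-x_n-g\|^2\le\|x_n-p\|^2-\|VGx_n-p\|^2\to0.\qquad\square$$

From now on we assume that $\Omega\ne\emptyset$.

**Lemma 10.** *Uniformly for $p$ in bounded subsets of $\Omega$,*

$$\|x_{n+1}-p\|^2\le(1-\gamma\alpha_n)\|x_n-p\|^2-2\alpha_n\langle Ap+e_n,x_n-p\rangle-\Theta_n+o(\alpha_n),\tag{13}$$

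*where $q=Gp$ and $\Theta_n=\sum_{i\le n}w_i\big(\|y_n-q\|^2-\|V_iy_n-V_iq\|^2\big)\ge0$.*

*Proof.* Put $b_n=\beta_n(Sx_n-Sp)+(1-\beta_n)(Gx_n-q)$. Then $\|b_n\|\le\|x_n-p\|$, and $b_n=x_n-p+o(1)$ by (12). Hence

$$\|y_n-q\|^2\le\|b_n+\beta_n(Sp-q)\|^2\le\|x_n-p\|^2+2\tau\alpha_n\langle Sp-q,x_n-p\rangle+o(\alpha_n).$$

Next put $c_n=\alpha_n(f(x_n)-f(p))+\sum_{i\le n}w_i(V_iy_n-V_iq)$. By convexity,

$$\|c_n\|^2\le\alpha_n\rho\|x_n-p\|^2+(1-\alpha_n)\|y_n-q\|^2-\Theta_n.$$

Also, $c_n=VGx_n-p+O(\alpha_n)=x_n-p+o(1)$. By (11),

$$\|x_{n+1}-p\|^2\le\|c_n\|^2+2\alpha_n\langle f(p)-p-e_n,x_n-p\rangle+o(\alpha_n).$$

Combining the three estimates gives (13). All error terms are uniform for bounded $p$. □

The next lemma and the first three theorems use one more condition:

(d) the set $\{d_i:i\ge1\}$ is relatively compact.

It is automatic if $\dim H<\infty$ or if the family has only finitely many distinct members. Under (d), all $e_n$ lie in the compact set $\overline{\operatorname{conv}}\{d_i\}$.

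A *window* is a nonempty finite interval $N$ of integers. Its *length* is $|N|=\sum_{n\in N}\alpha_n$. By (a), there are windows tending to infinity whose lengths tend to any given $h>0$.

**Lemma 11.** *Under (d), $\{x_n\}$ is relatively compact and $\operatorname{dist}(x_n,\Omega)\to0$.*

*Proof.* Say that a subsequence $\{x_{n_j}\}$ has *type* $(w,c)$ if $x_{n_j}\rightharpoonup w$ and $\|x_{n_j}-w\|^2\to c$. Then $w\in\Omega$, and $\|x_{n_j}-p\|^2\to c+\|w-p\|^2$ for every $p$. Every subsequence has a further subsequence with a type. Let $c^*$ be the supremum of the numbers $c$ that occur. It suffices to prove that $c^*=0$.

By (13), for all weak cluster points $p$ and all large $n$,

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2+M\alpha_n.\tag{14}$$

Fix $h,\delta>0$. Take $\{x_{n_j}\}$ of type $(w,c)$ with $c\ge c^*-\delta$, and choose $m_j<n_j$ so that the length of $[m_j,n_j)$ tends to $h$. After passing to a subsequence, $\{x_{m_j}\}$ has a type $(p,c')$, where $c'\le c^*$.

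Let $l_j\in[m_j,n_j]$ be arbitrary, and suppose that $\{x_{l_j}\}$ has type $(v,c'')$ along a subsequence. Sum (14) from $l_j$ to $n_j$ with center $v$, and from $m_j$ to $l_j$ with center $p$. This gives

$$c^*-\delta\le c''+Mh,\qquad c''+\|v-p\|^2\le c^*+Mh.$$

Thus $\|v-p\|^2\le\delta+2Mh$. The indices $l_j$ were arbitrary, and the vectors $Ap+e_l$ lie in a compact set. Therefore, with $l$ ranging over $[m_j,n_j]$,

$$\liminf_j\min_l\|x_l-p\|^2\ge c^*-\delta-Mh,\qquad\limsup_j\max_l|\langle Ap+e_l,x_l-p\rangle|\le M\sqrt{\delta+2Mh}.$$

Summing (13) over $[m_j,n_j)$ and letting $j\to\infty$, we obtain

$$c^*-\delta\le c^*-\gamma h(c^*-\delta-Mh)+2Mh\sqrt{\delta+2Mh}.$$

Let $\delta\to0$, divide by $h$, and let $h\to0$. It follows that $c^*=0$. □

**Theorem 12.** *Assume (a)–(d) and $\Omega\ne\emptyset$. Choose $\xi_1\in\Omega$ and define*

$$\xi_{n+1}=P_\Omega[\xi_n-\alpha_n(A\xi_n+e_n)].\tag{15}$$

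*Then $\|x_n-\xi_n\|\to0$.*

*Proof.* Once $(1+\tau)\alpha_n\le1$, the mapping $I-\alpha_nA$ is $(1-\gamma\alpha_n)$-Lipschitz. So $\{\xi_n\}$ is bounded and $\|\xi_{n+1}-\xi_n\|\le M\alpha_n$. Write

$$\xi_{n+1}=\xi_n-\alpha_n(A\xi_n+e_n+\nu_n).$$

Then $\{\nu_n\}$ is bounded, and $\langle\nu_n,p-\xi_{n+1}\rangle\le0$ for all $p\in\Omega$. By (12),

$$\|x_{n+1}-\xi_{n+1}\|^2=\|x_{n+1}-\xi_n\|^2+2\alpha_n\langle A\xi_n+e_n+\nu_n,x_n-\xi_n\rangle+o(\alpha_n).$$

Apply (13) with $p=\xi_n$. The terms containing $A\xi_n+e_n$ cancel, leaving

$$\|x_{n+1}-\xi_{n+1}\|^2\le(1-\gamma\alpha_n)\|x_n-\xi_n\|^2+2\alpha_n\langle\nu_n,x_n-\xi_{n+1}\rangle+o(\alpha_n).$$

The last inner product is at most $\|\nu_n\|\operatorname{dist}(x_n,\Omega)$, which tends to $0$ by Lemma 11. Lemma 5 completes the proof. □

For a window $N$, put $e(N)=|N|^{-1}\sum_{n\in N}\alpha_ne_n$. Let $\mathcal E$ be the set of all norm limits of sequences $e(N_j)$ for which $\min N_j\to\infty$ and $|N_j|$ tends to a finite positive number. Under (d), $\mathcal E\neq\emptyset$. If $e_n\to e$, then $\mathcal E=\{e\}$. Let $L$ be the closed linear span of $\Omega-\Omega$.

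**Theorem 13.** *Assume (a)–(d) and $\Omega\ne\emptyset$.*

(i) *The sequence $\{x_n\}$ converges strongly to $x^*$ if and only if $z(e)=x^*$ for every $e\in\mathcal E$.*

(ii) *With the other data fixed, $\{x_n\}$ converges for every contraction $f:C\to H$ if and only if $P_L\mathcal E$ is a single point.*

*Proof.* By Theorem 12, we may replace $x_n$ by $\xi_n$. For $p\in\Omega$, (15) gives

$$\|\xi_{n+1}-p\|^2\le\|\xi_n-p\|^2-2\alpha_n\langle A\xi_n+e_n,\xi_n-p\rangle+M\alpha_n^2.\tag{16}$$

Suppose that $\xi_n\to x^*$, and let $e\in\mathcal E$. Sum (16) over windows defining $e$ and pass to the limit. We get $\langle Ax^*+e,x^*-p\rangle\le0$ for all $p\in\Omega$, that is, $x^*=z(e)$.

Conversely, suppose that $z(e)=x^*$ for all $e\in\mathcal E$. Fix $0<h<1/2$, and split the indices into consecutive windows $N_k=[n_k,n_{k+1})$ with $|N_k|\to h$. All cluster points of the relatively compact sequence $\{e(N_k)\}$ belong to $\mathcal E$. Since $\xi_{n_k}\in\Omega$, (10) gives

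$$\liminf_k\langle Ax^*+e(N_k),\xi_{n_k}-x^*\rangle\ge0.$$

For large $k$ we have $\|\xi_n-\xi_{n_k}\|\le Mh$ on $N_k$. Summing (16) with $p=x^*$ and using the strong monotonicity of $A$, we find

$$\|\xi_{n_{k+1}}-x^*\|^2\le(1-2\gamma h)\|\xi_{n_k}-x^*\|^2+Mh^2+o(1).$$

Hence $\limsup_n\|\xi_n-x^*\|^2\le Mh$. Letting $h\to0$ proves (i).

For (ii), note that $\Omega$ and $\mathcal E$ do not depend on $f$, and that $z(e)=z(P_Le)$. This gives sufficiency. For necessity, take $e,e'\in\mathcal E$ and $p\in\Omega$, and choose the constant mapping $f$ for which $Ap+e=0$. Then $z(e)=p$, so $z(e')=p$ by (i). Thus $\langle e'-e,x-p\rangle\ge0$ for all $x\in\Omega$. As $p\in\Omega$ was arbitrary, $e'-e\perp L$. □

We now vary the order. Fix the mappings $V_i$ and any weights $w_i>0$ with $\sum w_i=1$. For a permutation $\pi$ of the positive integers, run (4) with the mappings $V_{\pi(i)}$ and

$$\alpha_n^\pi=\sum_{i>n}w_{\pi(i)},\qquad\beta_n=\min\{1,\tau\alpha_n^\pi\}.$$

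Each mapping keeps its weight, so $V$, $\Omega$, and $z(\cdot)$ do not depend on $\pi$. Call $\pi$ *admissible* if $\sum_n\alpha_n^\pi=\infty$. The original order need not be admissible. Let $Z$ be the set of limits of the admissible rearrangements that converge.

**Theorem 14.** *Assume (c), (d), and $\Omega\ne\emptyset$. Let $\Lambda$ be the set of cluster points of the sequence $\{d_i\}$, and let $K=\overline{\operatorname{conv}}\,\Lambda$.*

(i) *One has $z(\Lambda)\subset Z\subset z(K)$.*

(ii) *If $z$ is constant on $\Lambda$, then all admissible rearrangements converge to that constant. Otherwise, some admissible rearrangement diverges.*

(iii) *If $\sum iw_i<\infty$, then $Z=z(K)$.*

*Proof.* By (d), $\operatorname{dist}(d_i,K)\to0$. By convexity, $\operatorname{dist}(e_n^\pi,K)\to0$, so $\mathcal E^\pi\subset K$. Theorem 13 gives $Z\subset z(K)$. By (10), each set $\{e:z(e)=x\}$ is closed and convex. So if $z$ is constant on $\Lambda$, it is constant on $K$, and the first claim of (ii) follows.

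Let $\{c_k\}$ be any sequence in $\Lambda$. Choose indices $j_k$ such that

$$j_{k+1}>j_k+1,\qquad\|d_{j_k}-c_k\|\le1/k,\qquad w_{j_{k+1}}\le w_{j_k}/(2k).$$

Then $\sum_{l>k}w_{j_l}\le w_{j_k}/k$. List the remaining indices in increasing order, and insert $j_1,j_2,\dots$ successively. Place $j_k$ at least $1/w_{j_k}$ positions after $j_{k-1}$, and so late that the remaining indices listed after it have total weight at most $w_{j_{k+1}}/(k+1)$.

Consider the steps $n$ at which $j_{k-1}$ has been used and $j_k$ has not. At these steps the unused indices other than $j_k$ have total weight at most $2w_{j_k}/k$. Hence

$$\alpha_n^\pi\ge w_{j_k},\qquad\|e_n^\pi-c_k\|\le M/k.$$

These steps form a window of length at least $1$, so $\pi$ is admissible. Taking $c_k=c$ for all $k$ gives $\mathcal E^\pi=\{c\}$, which completes (i). Letting $c_k$ alternate between $c$ and $c'$ gives $c,c'\in\mathcal E^\pi$. With $z(c)\ne z(c')$, this completes (ii).

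For (iii), put $r_n=\sum_{i>n}w_i$, so that $\sum r_n<\infty$. Let $e\in K$. Choose $c_k\in\Lambda$ and $h_k>0$, arranged in consecutive finite groups, such that the $l$th group satisfies

$$\sum h_k=1/l,\qquad\Big\|\sum h_k(c_k-e)\Big\|\le1/l^2.$$

With $m_0=0$, choose inductively $j_k>m_{k-1}$ such that $\|d_{j_k}-c_k\|\le2^{-k}$ and $w_{j_k}\le2^{-k}$, and put $m_k=j_k+\lceil h_k/w_{j_k}\rceil$. Let $\pi$ move $j_k$ to position $m_k$ and shift $j_k+1,\dots,m_k$ one place to the left.

For $j_k\le n<m_k$, the unused indices are $j_k$ and all $i>n+1$. Therefore

$$\alpha_n^\pi=w_{j_k}+O(r_n),\qquad\alpha_n^\pi(e_n^\pi-e)=w_{j_k}(d_{j_k}-e)+O(r_n).$$

For all other $n$, both quantities are $O(r_n)$. Since $(m_k-j_k)w_{j_k}=h_k+O(2^{-k})$, the permutation is admissible.

Up to absolutely summable errors, the $l$th group contributes $O(l^{-2})$ to the series $\sum_n\alpha_n^\pi(e_n^\pi-e)$, and the partial sums within that group are $O(l^{-1})$. So the series converges. Hence $\mathcal E^\pi=\{e\}$ and $z(e)\in Z$. □

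We turn to projections and drop condition (d). Let $G=I$ and $V_i=P_i:=P_{C_i}$, where the $C_i\subset C$ are nonempty, closed, and convex. Then (c) says that all the $C_i$ meet one ball. Put

$$\Phi(x)=\frac12\sum_iw_i\operatorname{dist}(x,C_i)^2.$$

Let $\mathcal D_i$ be the function of Lemma 6 for $C_i$. By (7),

$$0\le\Phi(x)-\Phi(y)-\langle y-Vy,x-y\rangle=\sum_iw_i\mathcal D_i(x,y)\le\tfrac12\|x-y\|^2.\tag{17}$$

Thus $\Omega=\operatorname{argmin}\Phi$ is the set of least-squares solutions. Since $g=0$, the point $z(0)$ solves (5) with $\Omega$ in place of $\Omega_0$.

**Theorem 15.** *Let $\dim H=\infty$, and let $\{\alpha_n\}$ and $\{\beta_n\}$ satisfy (a) and (b). Consider Algorithm 7 with $G=I$ and $V_i=P_{C_i}$, for data $C,\{C_i\},S,f,x_1$ satisfying (c) and $\Omega\ne\emptyset$. The following are equivalent:*

(i) *$n\alpha_n\to0$;*

(ii) *$x_n\to z(0)$ strongly for all such data;*

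(iii) *$x_n\rightharpoonup z(0)$ for all such data.*

*Proof.* (i)⇒(ii). The idea is to control the tail at step $n$ by the least-squares error at much later steps, when the iterate has still hardly moved. Put

$$p=z(0),\qquad a_n=\|x_n-p\|^2,\qquad\psi_n=\Phi(x_n)-\Phi(p)=\sum_iw_i\mathcal D_i(x_n,p).$$

By Lemma 9 and (10), $\liminf\langle Ap,x_n-p\rangle\ge0$. So (13) gives

$$a_{n+1}\le(1-\gamma\alpha_n)a_n+2\alpha_n|\langle e_n,x_n-p\rangle|-\Theta_n+o(\alpha_n).\tag{18}$$

By (7), $\Theta_n\ge\Phi(y_n)-\Phi(p)-M\alpha_n$. Also, $\|y_n-x_n\|\le M\alpha_n$, and $\Phi$ is Lipschitz on bounded sets. Hence $\Theta_n\ge\psi_n-M\alpha_n$. As $\Theta_n\ge0$, we get

$$\Theta_n\ge t(\psi_n-M\alpha_n),\qquad0\le t\le1.\tag{19}$$

In particular, $a_{n+1}\le a_n-\psi_n+M\alpha_n$. Fix an integer $J\ge2$. Since $Jn\alpha_n\to0$, summation gives

$$\sum_{m=n}^{Jn-1}\psi_m\le M\quad\text{for all large }n,\tag{20}$$

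with $M$ independent of $J$.

Next we bound the movement of the iterates. Put $\eta_n=x_{n+1}-Vx_n$, so that $\|\eta_n\|\le M\alpha_n$ by (12). By (17),

$$\psi_{n+1}\le\psi_n+\langle\eta_n,x_{n+1}-x_n\rangle-\tfrac12\|x_{n+1}-x_n\|^2\le\psi_n-\tfrac14\|x_{n+1}-x_n\|^2+M\alpha_n^2.$$

Summation and the Cauchy–Schwarz inequality give, for $m>n$,

$$\|x_m-x_n\|\le2\sqrt{(m-n)\psi_n}+M(m-n)\alpha_n.\tag{21}$$

We now estimate the tail. Since $d_i=P_ip-p$, (7) and (8) give $|\langle d_i,x_m-p\rangle|\le M\sqrt{\mathcal D_i(x_m,p)}$. By the Cauchy–Schwarz inequality,

$$2\alpha_n|\langle e_n,x_n-p\rangle|\le M\sqrt{\alpha_n\psi_m}+M\alpha_n\|x_m-x_n\|.\tag{22}$$

Let $Jn\le m<Jn+J$. Then $(m-n)\alpha_n\le2Jn\alpha_n\to0$, so by (21) the last term of (22) is $o(1)(\alpha_n+\psi_n)$. Put $\sigma_n=\sum_{m=Jn}^{Jn+J-1}\psi_m$. Averaging (22) over these $m$ and using the concavity of the square root, we obtain

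$$2\alpha_n|\langle e_n,x_n-p\rangle|\le\lambda(\alpha_n+\sigma_n)+o(1)(\alpha_n+\psi_n),\qquad\lambda=M_0J^{-1/2},\tag{23}$$

where $M_0>0$ does not depend on $J$.

Take $J$ so large that $\lambda\le1/2$. Insert (23), and (19) with $t=2\lambda$, into (18). For large $n$,

$$a_{n+1}\le(1-\gamma\alpha_n)a_n+\lambda(\sigma_n-\psi_n)+M\lambda\alpha_n.$$

The numbers $b_n=\lambda\sum_{m=n}^{Jn-1}\psi_m$ are nonnegative and satisfy $b_{n+1}-b_n=\lambda(\sigma_n-\psi_n)$. Therefore

$$a_{n+1}-b_{n+1}\le(1-\gamma\alpha_n)(a_n-b_n)+M\lambda\alpha_n.$$

Lemma 5 and (20) give $\limsup a_n\le M\lambda$. Letting $J\to\infty$ proves (ii).

(ii)⇒(iii) is clear.

(iii)⇒(i). Suppose that $n\alpha_n\not\to0$. Define $s_1=0$ and $s_{n+1}=(1-\alpha_n)s_n+1$. If $\alpha_ns_n\to0$, then $s_{n+1}-s_n\to1$, so $s_n/n\to1$ and $n\alpha_n\to0$. Hence there are $c>0$ and indices $2\le n_1<n_2<\cdots$ such that $\delta_k=\alpha_{n_k}$ satisfies

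$$\delta_ks_{n_k}\ge c,\qquad\delta_{k+1}\le\delta_k/2.$$

Let $u_0,u_1,\dots$ be orthonormal. Define $d_1=0$ and

$$d_i=-\frac{\delta_1u_1}{\alpha_1-\delta_1}\quad(1<i\le n_1),\qquad d_i=\frac{\delta_{k-1}u_{k-1}-\delta_ku_k}{\delta_{k-1}-\delta_k}\quad(n_{k-1}<i\le n_k,\ k\ge2).$$

These vectors are bounded, and $\sum_{i\le n_k}w_id_i=-\delta_ku_k\to0$. Take $C=H$, $S=I$, $f=0$, and

$$C_1=\{x:\|x\|\le\sqrt2\langle x,u_0\rangle\},\qquad C_i=\{x:\langle d_i,x\rangle=\|d_i\|^2\}\quad(i\ge2).$$

Then $P_i0=d_i$ for all $i$. So (c) holds, $0\in\Omega$, and $z(0)=P_\Omega0=0$. The iteration becomes

$$x_{n+1}=(1-\alpha_n)x_n+\sum_{i\le n}w_i(P_ix_n-x_n).\tag{24}$$

Assume that $x_n\rightharpoonup0$. By (17) and (12),

$$\tfrac12w_1\operatorname{dist}(x_n,C_1)^2\le\Phi(x_n)-\Phi(0)\le\langle x_n-Vx_n,x_n\rangle\to0.$$

Since also $\langle x_n,u_0\rangle\to0$, the definition of $C_1$ forces $\|x_n\|\to0$.

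We test (24) against

$$v_k=2u_0-\sum_{j=1}^k\frac{\delta_k}{\delta_j}u_j.$$

We have $\|v_k\|^2\le4+4/3$, so $v_k$ lies in the convex cone $C_1$. Thus $P_1x+v_k\in C_1$, and $\langle P_1x-x,v_k\rangle\ge0$ for all $x$. For $n_1<i\le n_k$, the vector $P_ix-x$ is parallel to $d_i$, which is orthogonal to $v_k$. Finally,

$$\sum_{1<i\le n_1}w_i\langle P_ix-x,v_k\rangle=\delta_k\Big(1+\frac{\alpha_1-\delta_1}{\delta_1}\langle x,u_1\rangle\Big).$$

Consequently there is $m\ge n_1$, independent of $k$, such that

$$\langle x_{n+1},v_k\rangle\ge(1-\alpha_n)\langle x_n,v_k\rangle+\delta_k/2,\qquad m\le n<n_k.$$

Comparison with the recursion for $s_n$ gives

$$\langle x_{n_k},v_k\rangle\ge\tfrac12\delta_ks_{n_k}-M\prod_{n=m}^{n_k-1}(1-\alpha_n)\ge\tfrac c2-o(1).$$

This contradicts $\|x_n\|\to0$. So (iii) fails. □

## 4. Applications

We record three special cases. The first shows how the known consistent case fits in. For a constant resolvent parameter and the projected form of $y_n$, it gives the conclusions of [1, Theorems 14 and 15], without conditions (d) and (e) of the latter theorem.

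**Corollary 16.** *Let $G$ and $V_i$ be as in Lemma 3. Assume (a), (b), and $\Omega_0\ne\emptyset$. Then $\{x_n\}$ converges strongly to the solution of (5).*

*Proof.* Evaluating at a point of $\Omega_0$ shows that (c) holds, $g=0$, and $d_i=0$ for all $i$. By Lemmas 3 and 8, $\Omega=\Omega_0$. Since $\mathcal E=\{0\}$, Theorem 13 applies. □

For the usual step sizes, the criterion of Theorem 13 reduces to Cesàro convergence. The proof is the classical comparison of weighted means [19].

**Corollary 17.** *Let $\alpha_n=(n+1)^{-a}$ with $0<a\le1$. Assume (b)–(d) and $\Omega\ne\emptyset$. Then $\{x_n\}$ converges for every contraction $f:C\to H$ if and only if the limit*

$$e=\lim_{n\to\infty}\frac1n\sum_{i=1}^nP_Ld_i$$

*exists in norm. In that case $x_n\to z(e)$.*

*Proof.* We have $e_{n-1}-e_n=(w_n/\alpha_{n-1})(d_n-e_n)$, so $\|e_n-e_{n-1}\|\le M/n\le2M\alpha_n$. Using short windows, we see that every cluster point of $\{e_n\}$ lies in the closure of $\mathcal E$. Hence $P_L\mathcal E=\{e\}$ if and only if $P_Le_n\to e$.

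Put $v_i=P_Ld_i-e$ and $s_n=\sum_{i>n}w_iv_i$. By Theorem 13, it remains to show that $s_n=o(\alpha_n)$ if and only if $\sum_{i\le n}v_i=o(n)$. The weights $w_i$ decrease, and $nw_n/\alpha_n\to a$. Summation by parts gives

$$s_n=\sum_{i>n}(w_i-w_{i+1})(v_{n+1}+\dots+v_i),$$

$$\sum_{i\le n}v_i=\frac{s_0}{w_1}+\sum_{i=1}^{n-1}\Big(\frac1{w_{i+1}}-\frac1{w_i}\Big)s_i-\frac{s_n}{w_n}.$$

The first identity proves one direction, because

$$\sum_{i>n}i(w_i-w_{i+1})=(n+1)w_{n+1}+\alpha_{n+1}=O(\alpha_n).$$

The second proves the other, because

$$\sum_{i=1}^{n-1}\Big(\frac1{w_{i+1}}-\frac1{w_i}\Big)\alpha_i=n-\frac1{w_1}+\frac{\alpha_n}{w_n}=O(n).\qquad\square$$

For example, suppose that the family consists of finitely many mappings $R_1,\dots,R_m$, and that $R_j$ occurs with asymptotic frequency $\nu_j$. Then the limit is $z\big(\sum_j\nu_jR_jGp-p\big)$, where $p$ is any point of $\Omega$. The total weights of the $R_j$ determine $\Omega$, while their frequencies determine which point of $\Omega$ is selected.

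**Corollary 18.** *Let $G$ be averaged and $V_i=P_{C_i}$, where the $C_i\subset C$ are nonempty, closed, and convex. Assume (a)–(c) and $\Omega\ne\emptyset$. If (d) holds, in particular if $\dim H<\infty$, then $x_n\to z(0)$.*

*Proof.* For every $p\in\Omega$ we have $Gp-V_iGp=g-d_i$. Let $p,p'\in\Omega$, and apply (8) with $x=Gp'$ and $y=Gp$. Here $\Delta=0$ and $x-y=p'-p$, so $g-d_i\perp L$. Hence $g=\sum w_i(g-d_i)\perp L$, and $d_i\perp L$ for all $i$. Thus $P_L\mathcal E=\{0\}$, and Theorem 13 applies. □

The counterexample in Theorem 15 shows that (d) cannot be omitted from Theorem 12, Theorem 13, or Corollary 18.

## 5. Conclusions

We have analyzed the method (4) for pointwise bounded families that need not have a common solution. The iterates are bounded exactly when $VG$ has a fixed point. When the displacement vectors are relatively compact, the limit is governed by the tail means of those vectors. The method can then converge to an unexpected point or diverge, and its behavior can depend on the order of the family.

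Metric projections avoid these effects in finite dimensions. In infinite dimensions, with $G=I$, convergence to the expected least-squares solution is guaranteed precisely when $n\alpha_n\to0$. We have not treated unbounded families, nor a general $G$ without the compactness condition (d).

## References

[1] A. Bnouhachem and A. Hamdi, "A new hybrid extragradient iterative method for approximating the common solutions of a system of variational inequalities, a mixed equilibrium problem, and a hierarchical fixed point problem," *Abstract and Applied Analysis*, vol. 2013, Article ID 737590, 2013.

[2] L.-C. Ceng, C. Wang, and J.-C. Yao, "Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities," *Mathematical Methods of Operations Research*, vol. 67, pp. 375–390, 2008.

[3] A. Moudafi and M. Théra, "Proximal and dynamical approaches to equilibrium problems," in *Ill-Posed Variational Problems and Regularization Techniques*, pp. 187–201, Springer, 1999.

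[4] G. Gu, S. Wang, and Y. J. Cho, "Strong convergence algorithms for hierarchical fixed points problems and variational inequalities," *Journal of Applied Mathematics*, vol. 2011, Article ID 164978, 2011.

[5] Y. Yao, Y. J. Cho, and Y.-C. Liou, "Iterative algorithms for hierarchical fixed points problems and variational inequalities," *Mathematical and Computer Modelling*, vol. 52, pp. 1697–1705, 2010.

[6] S. He and J. Guo, "Iterative algorithm for common fixed points of infinite family of nonexpansive mappings in Banach spaces," *Journal of Applied Mathematics*, vol. 2012, Article ID 787419, 2012.

[7] "Strong viscosity convergence and weight-dependent rates for countable $W$-mapping systems," preprint, arXiv:2612.42517.

[8] P. L. Combettes, "Inconsistent signal feasibility problems: least-squares solutions in a product space," *IEEE Transactions on Signal Processing*, vol. 42, pp. 2955–2966, 1994.

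[9] I. Yamada, "The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, pp. 473–504, Elsevier, 2001.

[10] J.-B. Baillon, P. L. Combettes, and R. Cominetti, "There is no variational characterization of the cycles in the method of periodic projections," *Journal of Functional Analysis*, vol. 262, pp. 400–408, 2012.

[11] R. E. Bruck, "Properties of fixed-point sets of nonexpansive mappings in Banach spaces," *Transactions of the American Mathematical Society*, vol. 179, pp. 251–262, 1973.

[12] H. J. Kushner and D. S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*, Springer, 1978.

[13] I.-J. Wang, E. K. P. Chong, and S. R. Kulkarni, "Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms," *Advances in Applied Probability*, vol. 28, pp. 784–801, 1996.

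[14] T. I. Seidman, "Nonconvergence results for the application of least-squares estimation to ill-posed problems," *Journal of Optimization Theory and Applications*, vol. 30, pp. 535–547, 1980.

[15] P. L. Combettes and S. A. Hirstoaga, "Equilibrium programming in Hilbert spaces," *Journal of Nonlinear and Convex Analysis*, vol. 6, pp. 117–136, 2005.

[16] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, 2017.

[17] H. Zhou, "Convergence theorems of fixed points for κ-strict pseudo-contractions in Hilbert spaces," *Nonlinear Analysis*, vol. 69, pp. 456–462, 2008.

[18] H.-K. Xu, "Iterative algorithms for nonlinear operators," *Journal of the London Mathematical Society*, vol. 66, pp. 240–256, 2002.

[19] G. H. Hardy, *Divergent Series*, Clarendon Press, 1949.
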